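# No Cheap Checks for Statistical Analysis: Eliminating the Helper from Annotated Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

In the annotated data stream model, a client with $v$ bits of memory observes a stream of updates to its data, and then checks an $h$-bit proof that an outsourced analysis is correct. We prove a general theorem that removes the proof from such protocols. For any problem that tolerates rounding, and any distribution of true claims, a protocol can be replaced by a public linear sketch of $O(hv/\log N)$ measurements and a secret one of $O(v/\log N)$ measurements, where $N$ is the size of the data.

We deduce that checking a statistical analysis takes as much memory as performing it, unless the proof grows with the data. For Principal Component Analysis of an $n\times d$ matrix to relative error $\epsilon$, either $v=\Omega(d^2\epsilon^{-2}\log N)$, which suffices with no proof at all, or $hv=\Omega(nd\log N)$. We obtain similar dichotomies for Ordinary Least Squares, Linear Discriminant Analysis, Support Vector Machines and deep threshold networks.

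## 1 Introduction

A data owner who pays someone else to fit a model would like evidence that the model is as good as claimed. Such evidence is useful only if it is cheaper to examine than the analysis is to repeat. Cormode and Hickey (2018) gave protocols for Ordinary Least Squares (OLS), Principal Component Analysis (PCA) and Linear Discriminant Analysis (LDA) in which the owner stores just a constant number of fingerprints. They proposed Support Vector Machines (SVMs) and neural networks as the next targets.

Their fingerprints are linear, so they can be maintained under arbitrary updates to an $n\times d$ data matrix. When the data arrive in this way, however, the proof must repeat all $N=nd$ entries. At the other extreme, the owner can do without a proof and keep a random sketch of about $d^2$ numbers, which yields approximate answers to OLS, PCA and LDA. For large $n$ one would hope to improve on both options: less memory than the sketch, with a proof whose length depends on the model and not on the amount of data. Previous lower bound techniques leave room for, say, a PCA protocol with memory $d$ and proof length $d^2$.

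We show that no such protocols exist. For each task in Table 1, either the owner uses as much memory as it would with no help, or the product $hv$ of proof length and memory grows at least linearly with $n$. The memory bounds are tight up to constant factors in the first two rows, and up to polylogarithmic factors in the third.

| Task | Space with no helper | Either $v$ is | or $hv$ is |
|---|---|---|---|
| PCA, relative error $\epsilon$ | $O(d^2\epsilon^{-2}\log N)$ | $\Omega(d^2\epsilon^{-2}\log N)$ | $\Omega(N\log N)$ |
| OLS, LDA, linear classifiers | $O(d^2\log N)$ | $\Omega(d^2\log N)$ | $\Omega(n\log N)$ |
| Networks with $P$ weights | $O(Pd\log^2N)$ | $\Omega(Pd/\log^2N)$ | $\Omega(N\log N)$ |

*Table 1: Costs in bits. The last two rows require only constant accuracy. The lower bound in the second row also holds for the SVM objective.*

All three bounds follow from one structural theorem. It says that a protocol is no stronger than a long linear sketch that is known to the adversary, together with a short one that is secret. To prove it, we hide the data behind random masks and run $O(h)$ independent copies of the verifier. Together the copies learn only $O(hv/\log N)$ linear measurements, so a typical copy adds only $O(v/\log N)$ to those of its predecessors. The predecessors also reveal enough about the honest proof to forge one that this copy accepts. An adversary can therefore keep the public measurements fixed, and needs to hide a false claim only from the few secret ones.

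The verifier may be nonlinear and computationally unbounded. We do need streams in which an entry can be updated more than once, although polynomially many positive updates suffice. Some such condition is necessary, since the PCA protocol of Cormode and Hickey has a short proof when complete rows arrive in order.

Section 2 gives the model, some tools and related work. Section 3 proves the structural theorem, and Section 4 applies it to the statistical tasks.

## 2 Preliminaries

Throughout, $c$ and $C$ denote sufficiently small and large positive constants, and $N$ is sufficiently large. We write $\log$ for the base 2 logarithm, $\|\cdot\|$ for the Euclidean or Frobenius norm, $\Pi_U$ for orthogonal projection onto $U$, and $\mathrm{TV}$ for total variation distance.

### 2.1 Annotated Data Stream Model

An input is a pair $(x,y)$. The vector $x\in\mathbb R^D$, with $D\le N$, holds entries of the data matrix and is given as a sum of updates to single coordinates. The part $y$ holds the labels and any remaining columns; our streams place it last. A *legal* stream has at most $N^7$ updates, each a multiple of $N^{-5}$ of magnitude at most $N^7$. A task specifies which answers are valid for each input.

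**Definition 1.** *In an **$(h,v)$-protocol**, with $h,v\ge1$, a verifier with $v$ bits of memory and a private random string reads the stream, and then a message of at most $h$ bits from a helper. It outputs an answer or $\perp$. For every legal stream we require:*

- ***Completeness.*** *Some message, called the honest one, produces a valid answer with probability at least $2/3$.*
- ***Soundness.*** *No message produces an invalid answer with probability more than $1/3$.*

The random string may have any finite length and is not charged to memory. The verifier's transitions may depend arbitrarily on this string and on the position in the stream.

**Definition 2.** *Two sets of inputs $\mathcal Y,\mathcal N$ form a **gap** for a task if no answer is valid both for a member of $\mathcal Y$ and for a member of $\mathcal N$. The verifier **accepts** if it outputs an answer that is valid for some member of $\mathcal Y$.*

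Thus inputs in $\mathcal Y$ are accepted with probability at least $2/3$ given the honest message. Inputs in $\mathcal N$ are accepted with probability at most $1/3$ given any message.

Our hard instances have real entries, which must be rounded to appear in a stream.

**Definition 3.** *A **rounding** of $x$ is a vector $\bar x\in N^{-5}\mathbb Z^D$ with $\|\bar x-x\|\le1/N$.*

*A pair $(x,y)$ is a **robust no-input** if $\|x\|\le N$ and $(\bar x,y)\in\mathcal N$ for every rounding $\bar x$.*

*A distribution of pairs $(x,y)$ is a **yes-distribution** if, for every randomized rounding rule that sees $x$ but not $y$, with probability at least $0.99$ we have $\|x\|\le N$ and $(\bar x,y)\in\mathcal Y$.*

### 2.2 Gaussian techniques

Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, and let $u\in\mathbb R^n$ be independent of $\theta$ with $\mathbb E\,uu^T=I$. For every subspace $U\subseteq\mathbb R^{n\times d}$ and every $b\in\mathbb R^d$,

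$$\mathbb E\|\Pi_U(u\theta^T)\|^2=\frac{\dim U}{d},\qquad \mathbb E\,e^{\langle b,\theta\rangle}\le e^{\|b\|^2/2d}.\tag{1}$$

If $g\sim N(0,A)$ with $0\preceq A\preceq I$, and $0\le t<1$, then

$$\mathbb E\,e^{t\|g\|^2/2}=\det(I-tA)^{-1/2}\le(1-t)^{-\operatorname{tr}A/2},\tag{2}$$

because $1-ta\ge(1-t)^a$ for $a\in[0,1]$. The singular values of a standard Gaussian $n\times d$ matrix lie in $\sqrt n\pm2\sqrt d$ with probability at least $1-2e^{-d/2}$ (Davidson and Szarek, 2001). We also use the standard truncated second moment method, in the following form.

**Lemma 1.** *Let $w$ be a standard Gaussian vector, and let $w,y,\omega$ be independent. Suppose that, given $y$ and $\omega$, a random vector $S$ has density $L_\omega$ with respect to the law of $w$, where $L_\omega$ may also depend on $y$. Let $\omega'$ be an independent copy of $\omega$. If*

$$\mathbb E_{\omega',w}\,[L_\omega(w)L_{\omega'}(w)]\le1.003$$

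*with probability at least $0.997$ over $(y,\omega)$, then $\mathrm{TV}((S,y),(w,y))\le0.1$.*

*Proof.* Let $\mathcal E$ be the stated event. Put $L=\mathbb E_\omega L_\omega$ and $L^*=\mathbb E_\omega[\mathbf 1_{\mathcal E}L_\omega]\le L$. Then $\mathbb EL^*\ge0.997$ and $\mathbb E(L^*)^2\le\mathbb E[L^*L]\le1.003$. The distance is

$$\mathbb E(1-L)_+\le\big(\mathbb E(1-L^*)^2\big)^{1/2}\le\sqrt{0.009}.\qquad\square$$

### 2.3 Related Work

Annotated data streams are due to Chakrabarti et al. (2014b). Daruki et al. (2015) and Cormode and Hickey (2018) developed protocols for matrix problems and data analysis.

The usual lower bound repeats the verifier $O(h)$ times and tries every proof. This gives an unaided algorithm with space $O(hv)$ and failure probability $2^{-h}$. For PCA with constant $\epsilon$, a subspace embedding reaches that failure probability with $O(d(d+h)\log N)$ bits. So once $h\ge d$, the argument cannot prove more than $v=\Omega(d\log N)$. Problems for which a helper gives little benefit were found by Chakrabarti et al. (2014a), Thaler (2016), and Ghosh and Shah (2024). These are exact problems, such as sparse indexing and connectivity under XOR updates, and the bounds are reductions from indexing.

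With no helper, Li et al. (2014) showed that algorithms for very long streams of updates can be replaced by linear sketches. Hosseini et al. (2019) gave a Fourier-analytic proof using random masks for modular updates. Jiang et al. (2026) treated integer streams of polynomial length, and obtained $O(v/\log N)$ measurements for smooth problems. Our Section 3.2 follows this line of ideas. These results do not apply directly to annotated streams, where the helper sees the masks and may describe them. Indeed, some annotated protocols use nonlinear verifiers (Thaler, 2016; Chakrabarti et al., 2020).

Our new step is to extract *nested* sketches from many copies of the verifier, and to forge a proof at a point where the sketch grows little. Learning to imitate a party from repeated runs is an idea of Naor and Rothblum (2006).

Li and Woodruff (2016) proved that real linear sketches for the operator norm need dimension $\Omega(d^2/\epsilon^2)$, and Gribelyuk et al. (2025) extended this to integer sketches. Section 4.1 uses their spiked distribution. The unaided upper bounds for PCA, OLS and LDA come from subspace embeddings (Clarkson and Woodruff, 2009).

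## 3 Eliminating the Helper

Fix a task, a gap $\mathcal Y,\mathcal N$, and an $(h,v)$-protocol.

### 3.1 Masked Streams

Set $p=N^3$ and $\Lambda=N^2$, and let $\gamma=N(0,\Lambda^2I_D)$. Draw independent *masks* $M_1,\dots,M_p$ from $\gamma$ conditioned on the cube $[-N^3,N^3]^D$, which has $\gamma$-measure at least $1/2$. Independently, draw $Z\in\mathbb R^D$ with independent coordinates from the symmetric triangular density on $[-N^{-2},N^{-2}]$. Put

$$Y=Z-\sum_{j=1}^pM_j,\qquad B=x+Y.$$

The stream $\mathcal S(x,y)$ lists the entries of $M_1,\dots,M_p,B$, each rounded to the nearest multiple of $N^{-5}$, and then $y$. It is legal when $\|x\|\le N$. Its updates sum to a vector within $2N^{-2}$ of $x$ in each coordinate. This vector is a rounding of $x$, chosen without reference to $y$. We treat illegal streams as rejected.

Run $K=10^4h$ copies of the verifier on this stream, with independent random strings $r_1,\dots,r_K$. Let $\tau_k$ consist of $r_k$ and the memory state of copy $k$ after each mask, and let $T_k=(\tau_1,\dots,\tau_k)$. Each $T_k$ takes finitely many values, and does not depend on $x$, $y$ or $Z$.

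A value of $T_k$ fixes $r_1,\dots,r_k$, and says that each $M_j$ lies in a set $C_{k,j}$. This is the set of masks that move the first $k$ copies from their recorded states at step $j-1$ to those at step $j$. Hence, *given $T_k$, the masks are independent, and $M_j$ has law $\gamma$ conditioned on $C_{k,j}$.*

Once the random strings and the earlier masks are fixed, the possible sets $C_{K,j}$ partition the cube into at most $2^{Kv}$ parts. Bounding the entropy of this partition gives

$$\mathbb E\ln\frac1{\gamma(C_{K,j})}\le(Kv+1)\ln2.\tag{3}$$

### 3.2 Extracting Linear Measurements

Let $\phi_{k,j}(\xi)=\mathbb E[e^{i\langle\xi,M_j\rangle}\mid T_k]$, and define

$$\Gamma_k=\Big\{\xi\in\mathbb R^D:\ \frac1p\sum_{j=1}^p\big(1-|\phi_{k,j}(\xi)|\big)\le\frac1N\Big\}.$$

We build subspaces $\{0\}=W_0\subseteq W_1\subseteq\dots\subseteq W_K$. At stage $k$ we start from $W_{k-1}$. While some $\xi\in\Gamma_k$ is at distance more than $1/\Lambda$ from the current subspace, we add it to the span. The result is $W_k$. All choices at this stage are made as functions of $T_k$.

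**Lemma 2.** $\mathbb E\dim W_K\le5Kv/\log N$.

*Proof.* Let $\xi_1,\dots,\xi_q$ be the vectors added, in order, so that $q=\dim W_K$. If $\xi_l$ was added at stage $k$, let $\alpha_{lj}$ be the argument of $\phi_{k,j}(\xi_l)$. Define

$$\Phi_j(M)=N\sum_{l=1}^q\big(1-\cos(\langle\xi_l,M\rangle-\alpha_{lj})\big).$$

The vectors and phases added at stage $k$ are determined by $T_k$. Given $T_k$, the corresponding cosine at $M=M_j$ has mean $|\phi_{k,j}(\xi_l)|$. Since $\xi_l\in\Gamma_k$, summing over the stages gives

$$\frac1p\sum_j\mathbb E\,\Phi_j(M_j)\le\mathbb E\,q.\tag{4}$$

Now fix $T_K$, and let $M\sim\gamma$ be unconditioned. Each $\xi_l$ is at distance more than $1/\Lambda$ from the span of its predecessors. So, given the previous inner products, $\langle\xi_l,M\rangle$ is Gaussian with variance at least 1, and its density modulo $2\pi$ is at most 1. Since $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, we have $\int_{-\pi}^{\pi}e^{-N(1-\cos t)}dt\le4/\sqrt N$. Integrating out one inner product at a time,

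$$\mathbb E_{M\sim\gamma}\,e^{-\Phi_j(M)}\le(4/\sqrt N)^q.$$

Conditioning on $C_{K,j}$ increases this expectation by a factor of at most $1/\gamma(C_{K,j})$. Jensen's inequality therefore gives

$$q\ln(\sqrt N/4)\le\mathbb E[\Phi_j(M_j)\mid T_K]+\ln\frac1{\gamma(C_{K,j})}.$$

Average over $T_K$ and $j$, and apply (3) and (4). We obtain $(\ln(\sqrt N/4)-1)\,\mathbb Eq\le(Kv+1)\ln2$, which implies the claim. $\square$

We next show that the first $k$ copies, even together with $B$, see essentially only $\Pi_{W_k}x$.

**Lemma 3.** *Condition on any value of $T_k$. If $z\perp W_k$ and $\|z\|\le N$, then $\mathrm{TV}(Y,Y+z)=O(1/N)$.*

*Proof.* Let $f$ be the conditional density of $Y$, and let $\zeta$ be the density of $Z$. The triangular density has a nonnegative Fourier transform, so $(2\pi)^{-D}\int|\hat\zeta|=\zeta(0)\le N^{2N}$. For $\xi\notin\Gamma_k$, independence of the masks gives

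$$|\hat f(\xi)|=|\hat\zeta(\xi)|\prod_j|\phi_{k,j}(\xi)|\le|\hat\zeta(\xi)|\,e^{-p/N}=|\hat\zeta(\xi)|\,e^{-N^2}.$$

Every $\xi\in\Gamma_k$ is within $1/\Lambda$ of $W_k$, and so satisfies $|\langle\xi,z\rangle|\le1/N$.

Fix a Schwartz function $\psi$ on $\mathbb R$ with $\hat\psi=1$ on $[-1,1]$, and put $g(w)=\int f(w-Ntz)\psi(t)\,dt$. Then $\hat g(\xi)=\hat f(\xi)\hat\psi(N\langle\xi,z\rangle)$, which equals $\hat f(\xi)$ on $\Gamma_k$. By Fourier inversion,

$$\|f-g\|_\infty\le(1+\|\psi\|_1)N^{2N}e^{-N^2}.$$

Shifting $g$ by $z$ amounts to shifting $\psi$ by $1/N$, so $\|g-g(\cdot-z)\|_1\le\|\psi'\|_1/N$. Both $f$ and $f(\cdot-z)$ are supported in one cube of side $N^7$. Integrating over this cube,

$$\|f-f(\cdot-z)\|_1\le\|\psi'\|_1/N+2N^{7N}\|f-g\|_\infty=O(1/N).\qquad\square$$

### 3.3 Forging the Proof

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Given an $(h,v)$-protocol, a gap, and a yes-distribution $\mu$, there exist*

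- *a fixed subspace $W\subseteq\mathbb R^D$ with $\dim W\le C_0hv/\log N$, and*
- *a randomized test, which chooses a subspace $V\perp W$ with $\dim V\le C_0v/\log N$ independently of the input, and then sees only $\Pi_Wx$, $\Pi_Vx$ and $y$,*

*such that the test accepts $(x,y)\sim\mu$ with probability at least $0.6$, and accepts each robust no-input with probability at most $0.4$.*

*Proof.* Draw $(x,y)\sim\mu$. Let $\pi$ be the honest message for $\mathcal S(x,y)$, or the empty message if that stream is illegal. The verdict of copy $k$ is a function of $\tau_k,B,y$ and the message. With the message $\pi$, each copy accepts with probability at least $0.99\cdot\frac23=0.66$.

By the chain rule for mutual information,

$$\sum_{k=1}^KI(\pi;\tau_k\mid T_{k-1},B,y)\le H(\pi)\le2h.$$

Fix a version $Q_k(\cdot\mid T_{k-1},B,y)$ of the conditional law of $\pi$, defined for all values of its arguments. Draw a *forged* message $\pi'$ from $Q_k$ using fresh randomness. The $k$th term above is the relative entropy between the laws of $(T_k,B,y,\pi)$ and $(T_k,B,y,\pi')$. By Pinsker's inequality, their total variation distance, averaged over $k\in[K]$, is at most $\sqrt{h/K}=0.01$. So for uniform $k$, copy $k$ accepts the forged message with probability at least $0.65$.

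For each $k$ and each value $t$ of $T_{k-1}$, define an experiment $E_{k,t}$ on an arbitrary input $(x,y)$:

1. Draw the masks conditioned on $T_{k-1}=t$. Draw $Z$ and $r_k$ independently. This determines $Y$, $T_k$ and $W_k$.
2. Set $B=x+Y$.
3. Draw $\pi'\sim Q_k(\cdot\mid t,B,y)$, and return the verdict of copy $k$.

We have shown that $E_{k,t}$ accepts with probability at least $0.65$ on average over $k$, $t$ and $(x,y)\sim\mu$. On the other hand, the stream and the forged message in $E_{k,t}$ are jointly independent of $r_k$. So by soundness, *every* $E_{k,t}$ accepts *every* robust no-input with probability at most $1/3$.

Let $E'_{k,t}$ be the same experiment with $B=\Pi_{W_k}x+Y$ in step 2. Condition on $T_k$ and apply Lemma 3 with $z=x-\Pi_{W_k}x$. This shows that the acceptance probabilities of $E_{k,t}$ and $E'_{k,t}$ differ by $O(1/N)$ whenever $\|x\|\le N$. Hence $E'_{k,t}$ accepts each robust no-input with probability at most $0.4$. Its average acceptance probability under $\mu$ is at least $0.64-O(1/N)$.

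Put $W=W_{k-1}$, which is fixed by $t$, and let $V$ be the orthogonal complement of $W$ in $W_k$. Then $E'_{k,t}$ sees only $\Pi_Wx$, $\Pi_Vx$ and $y$. Since the subspaces are nested, Lemma 2 gives, for uniform $k$,

$$\mathbb E\dim W\le\frac{5Kv}{\log N},\qquad\mathbb E\dim V=\frac{\mathbb E\dim W_K}{K}\le\frac{5v}{\log N}.$$

Modify the test to reject, taking $V=\{0\}$, whenever $\dim V>500v/\log N$. Also discard the pairs $(k,t)$ with $\dim W>500Kv/\log N$. By Markov's inequality, these changes cost at most $0.02$ in average acceptance probability. Some remaining pair $(k,t)$ therefore accepts with probability at least $0.62-O(1/N)\ge0.6$ under $\mu$. $\square$

**Interleaved annotation.** Theorem 1 also holds when the helper may speak during the stream. Here we require that honest annotation depends only on the updates seen so far, and that $h$ counts its positions as well as its content.

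We may assume $h\le N\log N$, as otherwise $W=\mathbb R^D$ satisfies the theorem. Consider $1000h$ independent blocks, each consisting of $p$ rounded masks followed by their negations. At most $h$ blocks receive annotation. So for some block, and some fixing of the earlier blocks, the honest helper is silent during that block with probability at least $0.999$. Place those earlier blocks, with their annotation, before every $\mathcal S(x,y)$, and let $\pi$ be the annotation that follows the last mask. The proof goes through with a further loss of $0.001$ in acceptance probability.

### 3.4 From Sketches to Protocols

From now on we write

$$\kappa=\frac{C_0v}{\log N},\qquad m=\frac{C_0hv}{\log N}$$

for the secret and public dimensions. To rule out a protocol, it is enough to find false instances that fool a short sketch, and that stay false when a public subspace is overwritten with fresh noise.

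**Corollary 1.** *Let $x\sim N(0,I_D)$ and $y$ be independent, and suppose that they form a yes-distribution. Let $(\tilde x,\tilde y)$ be independent of $x$, and suppose that:*

*(a) for every subspace $V$ with $\dim V\le\kappa$, we have $\mathrm{TV}((\Pi_V\tilde x,\tilde y),(\Pi_Vx,y))\le0.1$;*

*(b) for every subspace $W$ with $\dim W\le m$, the vector $x'=\tilde x+\Pi_W(x-\tilde x)$ makes $(x',\tilde y)$ a robust no-input with probability at least $0.9$.*

*Then there is no $(h,v)$-protocol.*

*Proof.* Otherwise, take the subspace $W$ and the test from Theorem 1. We have $\Pi_Wx'=\Pi_Wx$ and $\Pi_Vx'=\Pi_V\tilde x$. For each $V$, the vector $\Pi_Wx$ is independent of $(\Pi_V\tilde x,\tilde y)$, and also of $(\Pi_Vx,y)$. By (a), the test accepts $(x',\tilde y)$ with probability at least $0.5$. By (b), it accepts with probability at most $0.9\cdot0.4+0.1=0.46$. $\square$

## 4 Statistical Analysis

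We now apply Corollary 1. Let $X\in\mathbb R^{n\times d}$ be the data matrix, let $N=nd$, and let $J=I-\mathbf 1\mathbf 1^T/n$ be the centring matrix. All the random matrices below have expected squared norm $O(N)$. So the condition $\|x\|\le N$ fails with probability $O(1/N)$, and we do not mention it again.

Each task below is unaffected by adding a constant to a column. We may therefore add $3N^6$ to every update of $x$ in our streams, so the results hold even if all these updates are positive.

### 4.1 Principal Component Analysis

We ask only for the variance $\lambda_1=\|JX\|_{\rm op}^2/(n-1)$ of the first principal component. Any protocol that certifies the components together with their variances solves this task.

**Theorem 2.** *Let $0<\epsilon\le1$, $d\ge C$ and $n\ge Cd/\epsilon^2$. Every $(h,v)$-protocol that outputs $\lambda_1$ within a factor $1+\epsilon$ satisfies*

$$v\ge c\,d^2\epsilon^{-2}\log N\qquad\text{or}\qquad hv\ge c\,N\log N.$$

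*Proof.* Suppose that both bounds fail, so that $\kappa\le C_0c\,d^2/\epsilon^2$ and $m\le C_0cN$. Take

$$\mathcal Y=\{X:\|JX\|_{\rm op}^2\le(1+\epsilon)n\},\qquad\mathcal N=\{X:\|JX\|_{\rm op}^2\ge(1+8\epsilon)n\}.$$

This is a gap, since $(1+\epsilon)^3<1+8\epsilon$. A standard Gaussian $X$ gives a yes-distribution, by the bound on its singular values. Let

$$\tilde X=G+s\,u\theta^T,\qquad s^2=20\epsilon,$$

where $G$ and $u$ are standard Gaussian, $\theta$ is a uniform unit vector, and all are independent.

*Condition (a).* Given $\omega=(u,\theta)$, the sketch $\Pi_V\tilde X$ is a standard Gaussian shifted by $z=s\Pi_V(u\theta^T)$. By (1) and Markov's inequality, $\|z\|^2\le1000s^2\kappa/d$ with probability at least $0.999$. For such $\omega$, regard $z$ as an $n\times d$ matrix. Averaging over $\theta'$ with (1), and then over $u'$ with (2), gives

$$\mathbb E_{\omega',w}[L_\omega L_{\omega'}]=\mathbb E\,e^{s\,u'^Tz\theta'}\le\mathbb E\,e^{s^2\|z^Tu'\|^2/2d}\le\Big(1-\frac{s^2\|z\|^2}{d}\Big)^{-1/2}\le1.003.$$

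The last step holds because $s^4\kappa/d^2\le400C_0c$. So Lemma 1 applies.

*Condition (b).* We have $X'=G'+s\,(u\theta^T-\Pi_W(u\theta^T))$, where $G'=G+\Pi_W(X-G)$ is standard Gaussian and independent of $(u,\theta)$. Thus

$$JX'\theta=JG'\theta+a,\qquad a=sJ\big(u-\Pi_W(u\theta^T)\,\theta\big).$$

By (1), $\mathbb E\|\Pi_W(u\theta^T)\|^2\le m/d\le10^{-4}n$. So with probability at least $0.98$ we have both $\|\Pi_W(u\theta^T)\|\le0.1\sqrt n$ and $\|Ju\|\ge0.9\sqrt n$. Then $\|a\|^2\ge12\epsilon n$.

The vector $G'\theta$ is standard Gaussian and independent of $a$. Except with a further probability $0.02$,

$$\|JX'\theta\|^2\ge n-O(\sqrt n)-O(\|a\|)+\|a\|^2\ge(1+10\epsilon)n,$$

since $\epsilon n\ge\sqrt{Cdn}$. Rounding changes the operator norm by at most $1/N$, so $X'$ is a robust no-input. Corollary 1 now gives a contradiction. $\square$

A subspace embedding approximates every eigenvalue of the covariance matrix using $O(d^2\epsilon^{-2}\log N)$ bits and no helper. This determines the total cost on tall data.

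**Corollary 2.** *If $d\ge C$ and $n\ge d^3\epsilon^{-4}\log N$, the minimum of $h+v$ for this task is $\Theta(d^2\epsilon^{-2}\log N)$, and it is attained up to a constant factor by ignoring the helper.*

Theorem 2 also shows that $v=O(\log N)$ forces $h=\Omega(N)$. So repeating the data, as Cormode and Hickey do, is optimal up to a logarithmic factor, even if we only want $\lambda_1$ within a factor of 2.

### 4.2 Least Squares, Discriminant Analysis and Support Vector Machines

Now each row has a label $y_i\in\{\pm1\}$. Let $\mathrm{opt}=\min_\beta\|J(X\beta-y)\|^2$, the least squares residual with an intercept.

**Definition 4.** *Fix a constant $\alpha\ge2$. We consider four tasks.*

- ***OLS.*** *Output $\beta$ with $\|J(X\beta-y)\|^2\le\alpha\cdot\mathrm{opt}$.*
- ***LDA.*** *Output $1+F^*$ within a factor $\alpha$, where $F^*$ is the largest ratio of between-class to within-class sum of squares of a projection $Xw$.*
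- ***SVM.*** *Output the least average hinge loss of an affine function, within $\pm0.1$.*
- ***Linear classification.*** *Output the least error rate of an affine halfspace, within $\pm0.1$.*

We use the classical identity $1+F^*=\|Jy\|^2/\mathrm{opt}$ for two classes. With no helper, OLS and LDA can be solved in $O(d^2\log N)$ bits by a subspace embedding. Linear classification can be solved in the same space by sampling $O(d)$ rows.

**Theorem 3.** *There are constants $c,C$ depending only on $\alpha$ such that, for $d\ge C$ and $n\ge Cd$, every $(h,v)$-protocol for any of these tasks satisfies*

$$v\ge c\,d^2\log N\qquad\text{or}\qquad hv\ge c\,N\log N\cdot\min\Big\{1,\frac{d\log N}{v}\Big\}.$$

*In particular, either $v\ge c\,d^2\log N$ or $hv\ge c\,n\log N$.*

The idea is to hide an almost perfect predictor in a direction of very small variance. Such negative spikes also appear in computational lower bounds for regression (Brennan and Bresler, 2020).

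*Proof.* Let $\eta=1/(10\alpha)$. In both $\mathcal Y$ and $\mathcal N$ we require $\|Jy\|^2\ge0.9n$. In addition:

- In $\mathcal Y$, we require $\sigma_{\min}(JX)\ge\sqrt n/2$ and $\mathrm{opt}\ge n/2$, and that every halfspace has error rate at least $0.45$.
- In $\mathcal N$, we require $\|X^TJy\|\le\eta n$, and that $\|X\beta^*-y\|\le\eta\sqrt n$ for some $\beta^*$.

*These sets form a gap.* On $\mathcal Y$, a valid OLS answer has $\|JX\beta\|\le2\sqrt{\alpha n}$, so $\|\beta\|\le4\sqrt\alpha$. On $\mathcal N$, a valid answer has $\langle Jy,X\beta\rangle\ge0.9n-\eta\sqrt\alpha\,n\ge n/2$, so $\|\beta\|\ge1/(2\eta)=5\alpha$. The quantity $1+F^*$ is at most 2 on $\mathcal Y$ and at least $90\alpha^2$ on $\mathcal N$. Finally, the hinge loss of a prediction $f_i$ is at least its classification error and at most $|f_i-y_i|$. So the optimal hinge loss and error rate are both at least $0.45$ on $\mathcal Y$ and at most $\eta$ on $\mathcal N$.

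*The yes-distribution.* Take $X$ standard Gaussian and $y$ uniform. The bound on $\sigma_{\min}$ follows from Section 2.2, and $\|Jy\|^2\ge0.9n$ with high probability. Fix a rounding $\bar X$, which is independent of $y$. Then $\mathbb E[n-\mathrm{opt}]\le d+1$. Halfspaces induce at most $(en/(d+1))^{d+1}$ labellings of the rows, and each has error rate below $0.45$ with probability at most $e^{-n/200}$. As $n\ge Cd$, all the conditions hold with probability at least $0.99$.

*The false instances.* Choose a small constant $c_1\le\eta^2/4$, and set

$$\delta^2=c_1\min\{1,d/\kappa\},\qquad\sigma=\eta\delta/8,\qquad\rho=\sqrt{1-\sigma^2}.$$

Suppose that both bounds in the theorem fail. By choosing $c$ small after $c_1$, we can make $\kappa/d^2$ and $m/(\delta^2N)$ as small as we wish. With $G$ and $\theta$ as before, and independent of $y$, put $\tilde y=y$ and

$$\tilde X=G-(1-\sigma)G\theta\theta^T+\delta\,y\theta^T.$$

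*Condition (b).* We have $\tilde X\theta=\sigma G\theta+\delta y$ and

$$X-\tilde X=(X-G)+(1-\sigma)G\theta\theta^T-\delta\,y\theta^T.$$

Since $X-G$ is independent of $\theta$, we have $\mathbb E\|\Pi_W(X-G)\,\theta\|^2\le2m/d$. Both $G\theta$ and $y$ are independent of $\theta$, so (1) applies to the other two terms. Hence $\mathbb E\|\Pi_W(X-\tilde X)\,\theta\|^2\le12m/d$. With probability at least $0.98$,

$$\|X'\theta/\delta-y\|\le\frac{2\sigma\sqrt n+\sqrt{1200m/d}}{\delta}\le\frac{\eta\sqrt n}{2}.$$

Next, write $X'=X''+\delta\,\Pi_{W^\perp}(y\theta^T)$. Here $X''$ is independent of $y$ and $\mathbb E\|X''\|^2\le N$, so $\mathbb E\|X''^TJy\|^2\le N$. With probability at least $0.99$,

$$\|X'^TJy\|\le10\sqrt N+\delta n\le\tfrac34\eta n.$$

Rounding changes these two norms by at most $1/(\delta N)$ and $\sqrt n/N$. Both are negligible, as $\delta^2\ge c_1/d$. This proves (b), with $\beta^*=\theta/\delta$.

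*Condition (a).* We use Lemma 1 with $\omega=\theta$. Let $u$ be a standard Gaussian vector in $\mathbb R^n$, and let $U=\Pi_V(u\theta^T)$. Let $A$ be the covariance of $U$ given $\theta$, so that $0\preceq A\preceq I$, and put $r=\operatorname{tr}A$. Define a positive semidefinite $d\times d$ matrix $F$ by

$$a^TFb=\langle\Pi_V(ya^T),\Pi_V(yb^T)\rangle.$$

By (1), $\mathbb E\,r\le\kappa/d$. Also $\mathbb E\operatorname{tr}F\le\kappa$ and $\mathbb E_\theta\|F\theta\|^2\le(\operatorname{tr}F)^2/d$, so $\mathbb E\|F\theta\|\le\kappa/\sqrt d$. With probability at least $0.998$ over $(y,\theta)$,

$$r\le1000\kappa/d\le d/4\qquad\text{and}\qquad\|F\theta\|\le1000\kappa/\sqrt d.\tag{5}$$

Given $y$ and $\theta$, the sketch $\Pi_V\tilde X$ is Gaussian with mean $\delta\Pi_V(y\theta^T)$ and covariance $I-\rho^2A$. Extend the inner product bilinearly to complex vectors. Comparing Laplace transforms shows that

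$$L_\theta(w)=\mathbb E_u\,e^{\langle w,z\rangle-\langle z,z\rangle/2},\qquad z=\Pi_V\big((\delta y+i\rho u)\theta^T\big).$$

The integrals here and below converge absolutely because $\rho<1$. Let $z'$ be defined in the same way from $\theta'$ and $u'$. Then $\mathbb E_w[L_\theta L_{\theta'}]=\mathbb E_{u,u'}e^{\langle z,z'\rangle}$, and $\langle z,z'\rangle=(\delta y+i\rho u')^Tz\theta'$. Integrating over $u'$ and then taking absolute values,

$$\mathbb E_w[L_\theta L_{\theta'}]=\mathbb E_u\,e^{\delta y^Tz\theta'-\rho^2\langle z\theta',z\theta'\rangle/2}\le e^{\delta^2\langle F\theta,\theta'\rangle}\cdot\mathbb E_u\,e^{\|U\theta'\|^2/2}.\tag{6}$$

Fix $(y,\theta)$ satisfying (5). We bound the mean square over $\theta'$ of each factor in (6). For the first factor, (1) gives $e^{2\delta^4\|F\theta\|^2/d}$.

For the second, take two independent copies $U_1,U_2$ of $U$, and let $Q=U_1^TU_1+U_2^TU_2$. The mean square is $\mathbb E\,e^{\theta'^TQ\theta'/2}$. In an eigenbasis of $Q$, the exponent is a convex combination of the numbers $(\theta'_j)^2\operatorname{tr}Q/2$. So Jensen's inequality and (2) give

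$$\mathbb E\,e^{\theta'^TQ\theta'/2}\le\mathbb E\,e^{(\theta'_1)^2(\|U_1\|^2+\|U_2\|^2)/2}\le\mathbb E\big(1-(\theta'_1)^2\big)^{-r}.$$

The density of $\theta'_1$ is proportional to $(1-t^2)^{(d-3)/2}$. Hence $\mathbb E(1-(\theta'_1)^2)^{-d/4}$ tends to $\sqrt2$ as $d\to\infty$, and is at most 2 for $d\ge C$. Since $r\le d/4$, another use of Jensen's inequality bounds the last display by $2^{4r/d}$.

Applying Cauchy–Schwarz to (6), and using (5) and $\delta^2\kappa\le c_1d$,

$$\mathbb E_{\theta',w}[L_\theta L_{\theta'}]\le e^{\delta^4\|F\theta\|^2/d}\,2^{2r/d}\le\exp\big(10^6c_1^2+2000\kappa/d^2\big)\le1.003.$$

Lemma 1 gives (a), and Corollary 1 completes the proof. $\square$

### 4.3 Neural Networks

Let $\mathcal H_P$ be the class of feed-forward networks of linear threshold units with at most $P$ weights and biases, of any architecture and depth.

For $P\le n$, each architecture induces $2^{O(P\log N)}$ labellings of $n$ points (Baum and Haussler, 1989), and there are $2^{O(P\log N)}$ architectures. So a sample of $O(P\log N)$ rows estimates the best training error to constant accuracy. This takes $O(Pd\log^2N)$ bits with no helper. We show that a helper can save only polylogarithmic factors unless $hv$ reaches the size of the data.

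**Theorem 4.** *Let $d\ge C\log n$ and $d\log^4N\le P\le cn/\log N$. Every $(h,v)$-protocol that outputs the least error rate over $\mathcal H_P$ within $\pm0.1$ satisfies*

$$v\ge c\,Pd/\log^2N\qquad\text{or}\qquad hv\ge c\,N\log N.$$

*Proof.* Let $\mathcal Y$ be the inputs with optimal error rate at least $0.45$, and $\mathcal N$ those with optimal error rate at most $0.2$. Index the rows by $i=0,\dots,n-1$, and put $d'=\lfloor(d-\lceil\log n\rceil)/2\rfloor\ge d/3$.

The vector $x$ holds the first $d'$ columns and is standard Gaussian. The rest of the input belongs to $y$. For row $i$ it consists of:

- the indicator vector of a uniform *pointer* $j(i)\in[d']$;
- the binary digits of $i$, padded with a zero if necessary;
- a uniform label.

The labels are independent of the rounded features. So the input lies outside $\mathcal Y$ with probability at most $2^{O(P\log N)}e^{-n/200}$, and we have a yes-distribution.

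For the false instances, let $\tilde x$ be standard Gaussian and choose pointers as before. Let $\rho<1$ be a constant close to 1, and let the $g_i$ be independent standard Gaussians. Put

$$z_i=\tilde x_{i,j(i)},\qquad w_i=\rho z_i+\sqrt{1-\rho^2}\,g_i,\qquad s_i=\operatorname{sign}(w_i).$$

Let $\ell=\lfloor c_2P/\log^3N\rfloor$ for a small constant $c_2$. Our assumptions give $\ell\ge4\log n$. Draw $a,b$ uniformly from $\mathbb F_{2^\ell}$, and set $e_i=(-1)^{\langle a,b^i\rangle}$, using the inner product of bit vectors. This is the small-bias generator of Alon et al. (1992). For every nonempty set $R$ of rows,

$$\mathbb E\prod_{i\in R}e_i=\Pr\Big[\sum_{i\in R}b^i=0\Big]\le n2^{-\ell}.$$

Row $i$ receives the label $s_ie_i$. If both bounds in the theorem fail for a small enough $c$, then $\kappa/(\ell d)$ and $m/N$ are as small as we wish.

*Condition (b).* Fix $a$ and $b$. Then $e_i$ can be computed from the digits of $i$ by $O(\log n)$ field multiplications, each using $O(\ell\log^2\ell)$ Boolean gates (Schönhage, 1977). Selecting the sign of the entry named by the pointer takes $O(d)$ gates. So, for small $c_2$, some network in $\mathcal H_P$ outputs $e_i$ times the sign of that entry.

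On any rounding of $x'$, this network can err on row $i$ only if $|w_i|\le0.01$ or $|w_i-x'_{i,j(i)}|\ge0.005$. We have $\mathbb E(w_i-z_i)^2=2(1-\rho)$. The pointers are independent of $x'-\tilde x=\Pi_W(x-\tilde x)$, so

$$\mathbb E\sum_i\big(x'_{i,j(i)}-z_i\big)^2\le2m/d'.$$

The expected fraction of rows on which an error is possible is therefore at most $0.008+O(1-\rho+m/N)\le0.01$. With probability at least $0.95$, this fraction is at most $0.2$.

*Condition (a).* Condition on the pointers. Let $S=\Pi_V\tilde x$, and let $A$ be the covariance of $\mathbb E[z\mid S]$, so that $0\preceq A\preceq I$. The trace of $A$ is the sum of the diagonal entries of $\Pi_V$ at the $n$ selected positions. Its mean over the pointers is at most $\kappa/d'$, so $\operatorname{tr}A\le300\kappa/d$ with probability at least $0.99$.

The vectors $S$ and $w$ are jointly Gaussian, and their nonzero squared canonical correlations are the nonzero eigenvalues of $\rho^2A$. So the $\chi^2$-divergence of their joint law from the product of its marginals is $\det(I-\rho^2A)^{-1}-1$. Taking signs cannot increase this divergence, and $s$ is uniform on $\{\pm1\}^n$. Parseval's identity and (2) give

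$$\mathbb E_S\sum_R\Big(\mathbb E\Big[\prod_{i\in R}s_i\;\Big|\;S\Big]\Big)^2\le(1-\rho^2)^{-\operatorname{tr}A}\le2^\ell.$$

Multiplying $s$ by $e$ scales each term with $R\ne\emptyset$ by at most $n^24^{-\ell}$, as in Dodis and Smith (2005). So the joint law of $S$ and the labels has $\chi^2$-divergence at most $n^22^{-\ell}\le n^{-2}$ from the law of $S$ with independent uniform labels. The total variation distance in (a) is thus at most $0.01+1/n$, and Corollary 1 applies. $\square$

## 5 Concluding Remarks

We have shown that, on streams of updates, a proof that is short compared with the data saves essentially no memory for several basic statistical tasks. Corollary 1 reduces further results of this kind to calculations about Gaussian sketches.

The lack of interaction is essential. Suppose that the verifier may send the helper the short seed of a sparse subspace embedding (Nelson and Nguyễn, 2013). The helper can then repeat the sketch in place of the data. The checks of Cormode and Hickey then give approximate PCA with $O(\log N)$ memory and a proof of $\mathrm{poly}(d/\epsilon)\log N$ bits.

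Several questions remain open. We do not know the exact threshold for $hv$ in Theorem 3 when $v$ exceeds $d\log N$. We have not treated helpers that know the data in advance and speak first. Finally, our bounds on $h+v$ do not exceed the square root of the input length, which is a long-standing barrier in this model (Ghosh and Shah, 2024). In particular, they do not decide whether PCA can be checked with $h+v=o(d^2)$ when the data matrix is square, or when it arrives row by row.

## References

Noga Alon, Oded Goldreich, Johan Håstad, and René Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3(3):289–304, 1992.

Eric B. Baum and David Haussler. What size net gives valid generalization? *Neural Computation*, 1(1):151–160, 1989.

Matthew Brennan and Guy Bresler. Reducibility and statistical-computational gaps from secret leakage. In *COLT*, 2020.

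Amit Chakrabarti, Graham Cormode, Navin Goyal, and Justin Thaler. Annotations for sparse data streams. In *SODA*, 2014a.

Amit Chakrabarti, Graham Cormode, Andrew McGregor, and Justin Thaler. Annotations in data streams. *ACM Transactions on Algorithms*, 11(1), 2014b.

Amit Chakrabarti, Prantar Ghosh, and Justin Thaler. Streaming verification for graph problems: Optimal tradeoffs and nonlinear sketches. In *APPROX/RANDOM*, 2020.

Kenneth L. Clarkson and David P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

Graham Cormode and Christopher Hickey. Cheap checking for cloud computing: Statistical analysis via annotated data streams. In *AISTATS*, 2018.

Samira Daruki, Justin Thaler, and Suresh Venkatasubramanian. Streaming verification in data analysis. In *ISAAC*, 2015.

Kenneth R. Davidson and Stanisław J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

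Yevgeniy Dodis and Adam Smith. Entropic security and the encryption of high entropy messages. In *TCC*, 2005.

Prantar Ghosh and Vihan Shah. New lower bounds in Merlin-Arthur communication and graph streaming verification. In *ITCS*, 2024.

Elena Gribelyuk, Honghao Lin, David P. Woodruff, Huacheng Yu, and Samson Zhou. Lifting linear sketches: Optimal bounds and adversarial robustness. In *STOC*, 2025.

Kaave Hosseini, Shachar Lovett, and Grigory Yaroslavtsev. Optimality of linear sketching under modular updates. In *CCC*, 2019.

Cheng Jiang, Yinchen Liu, and Huacheng Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

Yi Li, Huy L. Nguyễn, and David P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

Yi Li and David P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. In *APPROX/RANDOM*, 2016.

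Moni Naor and Guy N. Rothblum. Learning to impersonate. In *ICML*, 2006.

Jelani Nelson and Huy L. Nguyễn. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*, 2013.

Arnold Schönhage. Schnelle Multiplikation von Polynomen über Körpern der Charakteristik 2. *Acta Informatica*, 7:395–398, 1977.

Justin Thaler. Semi-streaming algorithms for annotated graph streams. In *ICALP*, 2016.
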